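# A Short Proof of the Convergence of Nested Sampling

Claude

*Autonomous unpublished manuscript*

**Summary**

Evans (2006) proved that the nested sampling sum of a continuous function on $[0,1]$, formed from $m$ steps of exact sampling with $N$ points, converges in probability to the integral of the function as $N\to\infty$ and $m/N\to\infty$. We prove this in a few lines by writing the sum as the integral of a step function that converges pointwise. The same lines cover every Riemann integrable function, an extension that Evans suggested but did not prove. For continuous functions the identity also gives an explicit bound on the mean absolute error.

*Keywords and Phrases:* Nested sampling; quadrature; law of large numbers; convergence in probability.

## 1. INTRODUCTION

Nested sampling, due to Skilling (2006), estimates an integral by a sum with random nodes and deterministic weights. Our purpose is to simplify the proof of its basic convergence result, Theorem 1 of Evans (2006). The idea is to read each weight as the length of an interval and to follow the node attached to a fixed point $u$. That node tends to $u$, and the theorem follows on integrating over $u$. Section 2 describes the problem and the earlier arguments, and Section 3 gives the proof.

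## 2. WHAT HAS TO BE PROVED?

Let $\Pi$ be a prior for $\theta$ and let $f_\theta(x)$ be the likelihood at the observed data. Write $\Psi(l)=\Pi(f_\theta(x)>l)$, and let $\Psi^{-1}$ be the nonincreasing generalized inverse of $\Psi$. The evidence is then $Z=E_\Pi(f_\theta(x))=\int_0^1\Psi^{-1}(u)\,du$.

Fix a positive integer $N$. Let $t_1,t_2,\ldots$ be independent, each distributed as the maximum of $N$ independent $U(0,1)$ variables, so that $P(t_j\le t)=t^N$ on $[0,1]$. Put $\psi_0=1$ and $\psi_i=t_1\cdots t_i$. If $\Psi$ is continuous and the constrained sampling is exact, the likelihood values produced by nested sampling are jointly distributed as $\Psi^{-1}(\psi_1),\Psi^{-1}(\psi_2),\ldots$. The estimator of $Z$ is therefore the case $g=\Psi^{-1}$ of

$$Z_{m,N}(g)=\sum_{i=1}^m g(\psi_i)\left(e^{-i/N}-e^{-(i+1)/N}\right). \tag{1}$$

Evans' theorem says that, for every continuous $g:[0,1]\to\mathbb R$, the sum (1) converges in probability to $\int_0^1 g(u)\,du$ as $N\to\infty$ and $m/N\to\infty$. No monotonicity or smoothness is assumed, and the growth of $m$ is otherwise unrestricted.

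The proof in Evans (2006) first reduces the problem to powers $g(u)=u^p$ by the Weierstrass approximation theorem. It then evaluates the mean of (1) as a geometric series and finds its limit. Next it needs the variance of (1) to vanish, which is a calculation for a sum of dependent terms that is left to the reader. Markov's inequality completes the argument.

Later work has concentrated on the size of the error. Chopin and Robert (2010) obtain a central limit theorem when the integral is truncated to $[\epsilon,1]$ and the integrand is twice continuously differentiable there. They linearize the error, pass from a sum to an integral, and apply the functional central limit theorem to the random walk $\ln\psi_i$. Walter (2017) writes the untruncated estimator as an integral over likelihood levels and computes its moments from Poisson counts, a representation that uses the monotonicity of $\Psi^{-1}$. These two papers are the closest to what follows, and our argument can be seen as a law of large numbers counterpart of the first. Skilling (2009) also proves convergence of the evidence estimate. We know that paper only through the description in Keeton (2011), so we do not compare with its proof.

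Like Chopin and Robert, and Walter, we use the standard fact that $-N\ln t_j$ is a unit exponential variable. Treating $\ln\psi_i$ as a random walk goes back to Skilling (2006). The simplification comes from the exact identity (3) below, which holds for any $g$ and lets us pass to the limit without approximating $g$ or computing any moment of (1).

## 3. CONVERGENCE OF NESTED SAMPLING

Let $X_1,X_2,\ldots$ be independent exponential variables with mean 1, and put $S_0=0$ and $S_i=X_1+\cdots+X_i$. We have $P(e^{-X_j/N}\le t)=t^N$. Convergence in probability to a constant depends only on the distribution of (1) for each pair $(m,N)$, so we may take

$$\psi_i=e^{-S_i/N}, \tag{2}$$

with the same sequence $(S_i)$ for every $N$.

We use two textbook results. The strong law of large numbers says that $S_n/n\to1$ almost surely. The bounded convergence theorem says that, if uniformly bounded measurable functions on $(0,1)$ converge almost everywhere, then their integrals converge to the integral of the limit.

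**Theorem 1** *Let $g:[0,1]\to\mathbb R$ be continuous or, more generally, bounded and continuous at almost every point. Then $Z_{m,N}(g)\to\int_0^1g(u)\,du$ in probability as $N\to\infty$ and $m/N\to\infty$.*

*Proof.* For $u\in(0,1)$ put $k=k_N(u)=\lfloor -N\ln u\rfloor$. The $i$-th weight in (1) is the length of the interval $(e^{-(i+1)/N},e^{-i/N}]$ on which $k=i$. Hence

$$Z_{m,N}(g)=\int_{e^{-(m+1)/N}}^{e^{-1/N}} g\big(\psi_{k_N(u)}\big)\,du. \tag{3}$$

Take any sequence of pairs $(m,N)$ with $N\to\infty$ and $m/N\to\infty$, and fix an outcome for which $S_n/n\to1$. For every $u\in(0,1)$ we have $k\to\infty$ and $k/N\to-\ln u$, so by (2)

$$\psi_k=\exp\left(-\frac{S_k}{k}\cdot\frac kN\right)\to u.$$

The limits of integration in (3) tend to 0 and 1. Thus the integrand, extended by zero to $(0,1)$, tends to $g(u)$ at every point $u$ where $g$ is continuous, and its absolute value is at most $\sup|g|$. By bounded convergence, (3) tends to $\int_0^1g(u)\,du$. This holds almost surely, and therefore in probability. □

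By Lebesgue's criterion, the bounded functions that are continuous almost everywhere are exactly the Riemann integrable ones. So Theorem 1 contains both Evans' theorem and the extension proposed after his proof. The almost sure convergence belongs to the particular construction (2), whereas convergence in probability holds however the runs for different $N$ are related.

Two variants need no further work. Replacing $S_i$ by $i$ in the proof gives convergence of the deterministic quadrature rule with nodes $e^{-i/N}$. Using the common weights $e^{-(i-1)/N}-e^{-i/N}$ only multiplies (1) by $e^{1/N}$, which tends to 1.

For continuous $g$, even the two limit theorems can be avoided. Combining (3) with $E(S_k)=\operatorname{Var}(S_k)=k$ gives an inequality that implies Evans' theorem directly. The method is that of Bernstein's proof of the Weierstrass theorem, as in Feller (1971, Section VII.1), in the quantitative form due to Popoviciu (1935). Write $\omega(\delta)=\sup\{|g(v)-g(u)|:|v-u|\le\delta\}$ for the modulus of continuity of $g$.

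**Theorem 2** *For continuous $g:[0,1]\to\mathbb R$ and all positive integers $m$ and $N$,*

$$E\left|Z_{m,N}(g)-\int_0^1g(u)\,du\right|\le 2\,\omega\big(N^{-1/2}\big)+\left(\frac1N+e^{-m/N}\right)\sup|g|. \tag{4}$$

*Proof.* Write $-N\ln u=k+r$, where $k=k_N(u)$ and $0\le r<1$. Since $|e^{-a}-e^{-b}|\le|a-b|$ for $a,b\ge0$,

$$E(\psi_k-u)^2\le\frac{E(S_k-k-r)^2}{N^2}=\frac{k+r^2}{N^2}\le\frac{-\ln u}{N}.$$

As $\int_0^1(-\ln u)\,du=1$, the Cauchy–Schwarz inequality gives $\int_0^1E|\psi_{k_N(u)}-u|\,du\le\delta$, where $\delta=N^{-1/2}$. Cutting the segment from $u$ to $v$ into pieces of length at most $\delta$ shows that $|g(v)-g(u)|\le\omega(\delta)(1+|v-u|/\delta)$. Therefore

$$\int_0^1E\left|g\big(\psi_{k_N(u)}\big)-g(u)\right|du\le2\,\omega(\delta).$$

The part of $(0,1)$ omitted from the integral in (3) has length $1-e^{-1/N}+e^{-(m+1)/N}\le 1/N+e^{-m/N}$. Now (4) follows from (3) and the triangle inequality. □

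By uniform continuity, the right side of (4) tends to 0 as $N\to\infty$ and $m/N\to\infty$. For Lipschitz $g$ it is $O(N^{-1/2})$ provided that $m\ge\frac12N\ln N$, which agrees with the rate found by Chopin and Robert (2010).

Finally we return to the evidence. If the likelihood is bounded, then $\Psi^{-1}$ is bounded and monotone, so Theorem 1 applies to it even when it has jumps. Nested sampling with exact constrained draws is thus consistent, as $N\to\infty$ and $m/N\to\infty$, for every bounded likelihood whose distribution under the prior has no atoms. When there are atoms, Theorem 1 still applies to (1), but the algorithm must handle ties correctly if its output is to have the distribution of (1); see Fowlie, Handley and Su (2021) for the difficulty caused by such plateaus. Like Evans' theorem, our results do not address unbounded integrands or approximate sampling by Markov chains.
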